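\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bW}{\overline{W}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title[Exact conditions for the functional Hill process]{Necessary and sufficient conditions for the functional generalized Hill process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 62G32, 60F17. Secondary 62E20, 60G70}
\keywords{Extreme value theory; Functional Hill process; Log-spacings; von Mises condition; Asymptotic tightness; Generic chaining.}

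\begin{abstract}
We study the weak convergence of the process
\[
T_n(f)=\sum_{j=1}^{k}f(j)\left(\log X_{n-j+1,n}-\log X_{n-j,n}\right),\qquad f\in\cF,
\]
for an arbitrary class $\cF$ of weights, any real extreme value index $\gamma$, and any sequence $k\to\infty$ with $k/n\to0$. Under a mean-square von Mises condition, the centred and normalized process is asymptotically tight if and only if the weights satisfy a deterministic chaining condition. The only exception is $\gamma=-1/2$, where this condition is sufficient but not necessary. All the limit laws are identified. The assumption on the distribution is also exact: it is equivalent to the central limit theorem for all asymptotically negligible weights and all intermediate sequences.
\end{abstract}

\maketitle

\section{Introduction}

Consider independent observations $X_1,X_2,\dots$ with values in $(1,\infty)$, whose common distribution function $F$ is attracted to the extreme value law of index $\gamma\in\R$. Write $X_{1,n}\le\dots\le X_{n,n}$ for the order statistics. The functional generalized Hill process of Lo and Deme \cite{LD} is
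\begin{equation}\label{def}
T_n(f)=\sum_{j=1}^k f(j)D_j,\qquad D_j=\log X_{n-j+1,n}-\log X_{n-j,n},\qquad f\in\cF,
\end{equation}
where $k=k(n)$ is \emph{intermediate}, that is, $k\to\infty$ and $k/n\to0$. Up to normalization, $f(j)=j$ gives the estimator of Hill \cite{Hill}, and $f(j)=jK(j/k)$ gives the kernel estimators of Cs\"org\H{o}, Deheuvels and Mason \cite{CDM}. Unless otherwise stated, our weights may have either sign and may depend on $n$; the index set $\cF$ is fixed.

Lo and Deme \cite[Theorems 3 and 4]{LD} give sufficient conditions for weak convergence in $\ell^\infty(\cF)$ when $\gamma\ge0$. They treat two kinds of classes: either the sequences $f(j)/j$ are square summable, or their normalized terms are uniformly negligible. They assume an entropy integral condition. They also assume a rate condition linking $k$ to $F$. For Hill's weights, it asks that the remainders in Karamata's representation be $o(k^{-3/2})$.

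Ngom and Lo \cite{NL} later obtained finite-dimensional laws for powers of the spacings, again under rate conditions. Fall, Lo, Adekpedjou and Ndiaye \cite{FLAN} considered one increasing weight in an exact power model with $\gamma<0$. The general approximations of the tail quantile function by Drees \cite{Drees} and of the log-spacings by Beirlant et al.\ \cite{BDGS} rest on second order conditions, and the coupling of Bobbia, Dombry and Varron \cite{BDV} also gives limit laws under a restriction on $k$. For Hill's estimator itself, a von Mises condition is known to give asymptotic normality for all intermediate $k$, with a centring that depends on $n$. See de Haan and Resnick \cite{dHR}, who also discuss minimal conditions for that statistic, and Boucheron and Thomas \cite{BT}, who add concentration inequalities.

Our aim is to find the exact conditions, both on $F$ and on $\cF$. Put
\[
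\kappa=\max(0,-\gamma),\qquad h(u)=\log F^{-1}(1-u),\qquad Q(t)=h(e^{-t}).
\]
The condition on $F$ is that, on some half-line $[t_0,\infty)$, $Q$ has a positive and locally absolutely continuous derivative $q$, and
\begin{equation}
\lim_{t\to\infty}\int_t^{t+1}\Big(\frac{q'(x)}{q(x)}+\kappa\Big)^2dx=0.\tag{VM}
\end{equation}
It involves no rate, and it is weaker than the classical condition $((1-F)/F')'\to\gamma$ of von Mises.

To state the condition on $\cF$, let $s$ be the scale function of $h$, recalled in Section~\ref{sec2}; for $\gamma>0$ it is the constant $\gamma$. Set
\[
\sigma_n^2(f)=\sum_{j=1}^k\frac{f(j)^2s(j/n)^2}{j^2},\qquad
w_n(f)=\Big(\frac{f(j)s(j/n)}{j\,\sigma_n(f)}\Big)_{j\le k},
\]
and define the normalized process
\[
\TT_n(f)=\frac{T_n(f)-\E T_n(f)}{\sigma_n(f)}.
\]
If $\sigma_n(f)=0$, we put $w_n(f)=0$ and $\TT_n(f)=0$. Finite vectors are extended by zeros. For a bounded set $S\subset\ell_2$, Talagrand's functional is
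\[
\cC(S)=\inf\,\sup_{w\in S}\sum_{m\ge0}\Big(2^{m/2}\Delta_2(A_m(w))+2^m\Delta_\infty(A_m(w))\Big).
\]
The infimum is over increasing sequences of partitions $\mathcal A_m$ of $S$ with $\mathcal A_0=\{S\}$ and $|\mathcal A_m|\le2^{2^m}$. Here $A_m(w)$ is the cell containing $w$, and $\Delta_p$ is the $\ell_p$ diameter. The condition is that, for every $\varepsilon>0$, there is a finite partition $\cF=\cF_1\cup\dots\cup\cF_r$ with
\begin{equation}
\max_{i\le r}\ \limsup_{n\to\infty}\ \cC(w_n(\cF_i))<\varepsilon.\tag{T}
\end{equation}

Our main result, Theorem~\ref{main}, holds under (VM) for every intermediate sequence. It says that (T) is sufficient for the asymptotic tightness of $\TT_n$, and necessary unless $\gamma=-1/2$. Thus the rate condition disappears, the Weibull domain is covered, and the assumptions on the class are replaced by an exact criterion. Theorem~\ref{normal} shows that (VM) cannot be weakened, even for a single weight function. For non-smooth $F$ satisfying the rate condition of \cite{LD}, our criterion applies with the centring of that paper (Corollary~\ref{old}).

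The proofs compare the log-spacings with a Poisson model in all seminorms at once. We borrow from \cite{BT} the idea of applying a functional inequality in R\'enyi's exponential variables. The inequality used here is that of Maurey and Pisier \cite{Pisier}, and the passage to $\cC$ is Talagrand's theorem \cite{Tal}.

Section~\ref{sec2} fixes the representation and the notation. Section~\ref{sec3} contains the comparison and the finite-dimensional laws, and Section~\ref{sec4} the functional law. Particular classes are treated in Section~\ref{sec5}. Section~\ref{sec6} proves four lemmas, which do not depend on Sections~\ref{sec3}--\ref{sec5}. The necessity of (VM) is proved in the Appendix.

\section{Background from Extreme Value Theory}\label{sec2}

We assume throughout that $F$ is in the domain of attraction of index $\gamma$. Then $\log X_1$ has moments of all orders, and there is a positive function $s$, regularly varying at $0$ with index $\kappa$, such that
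\begin{equation}\label{doa}
\lim_{u\to0}\frac{h(ux)-h(u)}{s(u)}=\int_x^1y^{\kappa-1}dy,\qquad x>0;
\end{equation}
see \cite[Section 3.5 and Appendix B]{dHF}. We fix a continuous version of $s$, with $s\equiv\gamma$ if $\gamma>0$. Under (VM), $q(t+x)/q(t)\to e^{-\kappa x}$ locally uniformly, so that
\begin{equation}\label{qs}
q(t)\sim s(e^{-t}),\qquad t\to\infty.
\end{equation}
With $U(x)=F^{-1}(1-1/x)$, the classical von Mises condition reads $xU''/U'\to\gamma-1$, and it entails $xU'/U\to\max(\gamma,0)$. Since $q'/q=1+xU''/U'-xU'/U$ at $x=e^t$, it implies (VM).

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process, and let $U_{j,n}=\Gamma_j/\Gamma_{n+1}$. By the R\'enyi--Malmquist representation \cite{SW}, the variables $E_j=j\log(\Gamma_{j+1}/\Gamma_j)$ are independent standard exponentials. For each $n$ we may take
\[
\log X_{n-j+1,n}=Q(\xi_j),\qquad \xi_j=-\log U_{j,n}=\sum_{i=j}^nE_i/i.
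\]
By Doob's inequality for reverse martingales, $M=\sup_j\Gamma_j/j$ has moments of all orders. The model for the spacings is
\[
W_j=j^{1-\kappa}\int_{\Gamma_j}^{\Gamma_{j+1}}x^{\kappa-1}dx,\qquad \bW_j=W_j-\E W_j.
\]
Note that $0\le W_j\le(2M)^\kappa E_j$. Put $\eta_j=E_j-1$, so that $\bW=\eta$ when $\gamma\ge0$.

By Hardy's inequality, the operator $(Hx)_j=\sum_{i>j}x_i/i$ is bounded on $\ell_2$, and $(\cH\varphi)(x)=x^{-1}\int_0^x\varphi$ is bounded on $L^2(0,\infty)$. We set
\[
B=\Id-\kappa H,\qquad\text{so that}\qquad (B^*w)_i=w_i-\frac{\kappa}{i}\sum_{j<i}w_j.
\]
The projection on the first $J$ coordinates is $P_J$, and $(e_j)$ is the canonical basis. We write $|\cdot|_p$ for the norm of $\ell_p$, $\|\cdot\|_p$ for that of $L^p(\PP)$, and $\|A\|$ for the operator norm on $\ell_2$. Positive constants $c,C$ may change from line to line.

Let $\cE=(\cE_j)$ have independent coordinates with density $e^{-|x|}/2$. By a \emph{seminorm} we always mean a seminorm on sequences that depends on finitely many coordinates. For a random sequence $Y$, define
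\[
\tn{Y}=\sup_{N\ne0}\frac{\|N(Y)\|_2}{\E N(\cE)},
\]
the supremum being over all seminorms. This quantity satisfies the triangle inequality, and
\begin{equation}\label{lin}
\|\langle y,Y\rangle\|_2\le\sqrt2\,|y|_2\,\tn{Y}
\end{equation}
for finitely supported $y$. If $\tn Y<\infty$, this defines $\langle y,Y\rangle$ for all $y\in\ell_2$.

Finally, Talagrand's theorem (\cite{Tal}; see also \cite[Theorem 1]{LT}) states that, with universal constants, every bounded $S\subset\R^k$ satisfies
\begin{equation}\label{tal}
c\,\cC(S)\le\E\sup_{v,w\in S}|\langle v-w,\cE\rangle|\le C\,\cC(S).
\end{equation}

\section{Pointwise and finite-dimensional laws}\label{sec3}

Define
\[
Z_n=\Big(\frac{j(D_j-\E D_j)}{s(j/n)}\Big)_{j\le k},\qquad\text{so that}\qquad\TT_n(f)=\langle w_n(f),Z_n\rangle .
\]
All our limit laws come from the following comparison.

\begin{theorem}\label{approx}
Under (VM), $\tn{Z_n-P_k\bW}\to0$ for every intermediate sequence.
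\end{theorem}

\begin{proof}
\emph{Step 1: reduction.} Put $\beta=q'/q+\kappa$ and $\omega(t)=\sup_{x\ge t}(\int_x^{x+1}\beta^2)^{1/2}$. Choose $t_0$ with $\omega(t_0)\le1/8$. Redefine $Q$ on $(-\infty,t_0)$, continuously at $t_0$, by setting $q(t)=q(t_0)e^{-\kappa(t-t_0)}$ there.

This changes each $D_j$, $j\le k$, by at most $C\mathbf 1\{U_{k+1,n}>e^{-t_0}\}$. For large $n$, this event has probability at most $e^{-cn}$, and $j/s(j/n)\le n^{\kappa+2}$. By Lemma~\ref{basic}(c), the change in $Z_n$ is negligible.

We may therefore assume that $Q$ is $C^1$ on $\R$ and that $\omega\le1/8$ everywhere. For an interval $I\subset[t,\infty)$,
\begin{equation}\label{beta}
\int_I|\beta|\le(1+|I|)\,\omega(t),\qquad\int_I\beta^2\le(1+|I|)\,\omega(t)^2.
\end{equation}

\emph{Step 2: the remainder.} Put $t_j=\log(n/j)$, $I_j=[\xi_{j+1},\xi_j]$, and
\[
r_j(x)=e^{-\kappa(x-t_j)}\Big(\exp\int_{t_j}^x\beta-1\Big),\qquad R_j=j\int_{I_j}r_j(x)\,dx .
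\]
Then
\begin{equation}\label{split}
jD_j/q(t_j)=(n/\Gamma_{n+1})^\kappa W_j+R_j .
\end{equation}
The vector $R=(R_j)_{j\le k}$ is a $C^1$ function of $(E_1,\dots,E_n)$. Its partial derivatives are $\partial_iR_j=0$ for $i<j$, and
\[
\partial_jR_j=r_j(\xi_j),\qquad \partial_iR_j=\frac ji\int_{I_j}r_j'\quad(j<i\le n).
\]
Let $A_{ji}=E_j^{-1/2}(\partial_iR_j)E_i^{1/2}$. Since $|I_j|=E_j/j$, the Cauchy--Schwarz inequality gives
\[
|A_{ji}|\le\frac{u_j\sqrt{E_i}}{i}\quad(i>j),\qquad\text{where } u_j^2=j\int_{I_j}(r_j')^2 .
\]
Put $u_j=0$ for $j>k$. By Lemma~\ref{matrix} with $\delta=1/2$, and in its notation,
\begin{equation}\label{Abound}
\|A\|\le\max_{j\le k}|r_j(\xi_j)|+C[u][\sqrt E].
\end{equation}

\emph{Step 3: the matrix $A$ is small.} Define
\[
\Lambda_+=1\vee\max_{j\le k}\frac{nU_{j+1,n}}j,\qquad
\Lambda_-=1\vee\max_{j\le k}\frac j{nU_{j,n}},\qquad
\lambda=1+\log(\Lambda_+\Lambda_-).
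\]
Let $\omega_n=\omega(\min(\xi_{k+1},t_k))$ and $\Theta=\Lambda_+^\kappa\lambda e^{\lambda/8}$. For $x\in I_j$ we have $-\log\Lambda_+\le x-t_j\le\log\Lambda_-$. Hence \eqref{beta} gives $|\int_{t_j}^x\beta|\le\omega_n\lambda\le\lambda/8$, and on $I_j$
\[
|r_j|\le\omega_n\Theta,\qquad |r_j'|\le\Theta(\kappa\omega_n+|\beta|)\quad\text{a.e.}
\]
The $I_j$ with $2^m\le j<2^{m+1}$ and $j\le k$ have disjoint interiors, and their union is an interval of length at most $\lambda$. Using \eqref{beta} again, we get $[u]\le C\omega_n\Theta\sqrt\lambda$. So \eqref{Abound} yields
\[
\|A\|\le C\omega_n\,\Lambda_+^{\kappa+1}\Lambda_-^{1/6}\,(1+[\sqrt E]).
\]

We have $\Lambda_+\le1+2Mn/\Gamma_{n+1}$, so $\limsup_n\|\Lambda_+\|_p<\infty$ for every $p$. The variable $[\sqrt E]$ has all moments. Daniels' identity \cite{SW} says that the uniform empirical distribution function $\mathbb U_n$ satisfies $\PP(\sup_u\mathbb U_n(u)/u>x)=1/x$ for $x\ge1$. Thus $\PP(\Lambda_->x)\le1/x$. By H\"older's inequality, the factor multiplying $\omega_n$ is bounded in $L^5$ for large $n$.

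Since $\omega_n$ is bounded and tends to $0$ in probability, $\|\omega_n\|_{20}\to0$. Therefore $\E\|A\|^4\to0$. Also $|R_j|\le E_j\Theta$ is square integrable for large $n$. Lemma~\ref{MP} now gives $\tn{R-\E R}\to0$.

\emph{Step 4: conclusion.} We have $\|(n/\Gamma_{n+1})^\kappa-1\|_4=O(n^{-1/2})$ and $\sup_j\|W_j\|_4<\infty$. Hence
\[
\E\big|\big((n/\Gamma_{n+1})^\kappa-1\big)P_kW\big|_2^2=O(k/n).
\]
By \eqref{split} and Lemma~\ref{basic}(c), the theorem holds with $q(t_j)$ in place of $s(j/n)$. By \eqref{qs}, the ratio of these two numbers tends to $1$ uniformly in $j\le k$. Lemmas~\ref{basic}(c) and \ref{model}(b) complete the proof.
\end{proof}

We turn to the finite-dimensional laws. We use the condition
\begin{equation}
w_n(f)\to w(f)\ \text{ coordinatewise, for each }f\in\cF.\tag{F1}
\end{equation}
With $v_n(f)=w_n(f)-w(f)$, we also require the existence of the limits
\begin{equation}
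\begin{aligned}
c_2(f_1,f_2)&=\lim_n\,\langle B^*v_n(f_1),B^*v_n(f_2)\rangle,\\
c_p(f_1,\dots,f_p)&=\lim_n\,(p-1)!\sum_jv_{n,j}(f_1)\cdots v_{n,j}(f_p),\qquad p\ge3.
\end{aligned}\tag{F2}
\end{equation}
For $\gamma\ge0$ a single condition will suffice:
\begin{equation}
\sum_jw_{n,j}(f_1)\cdots w_{n,j}(f_p)\ \text{ converges for all }p\ge2,\ f_1,\dots,f_p\in\cF.\tag{F0}
\end{equation}

\begin{corollary}\label{fidi}
Assume (VM).

(a) Under (F1) and (F2), the finite-dimensional laws of $\TT_n$ converge to those of
\begin{equation}\label{limit}
\mathbb L(f)=\sum_{j\ge1}w_j(f)\bW_j+\mathbb V(f).
\end{equation}
Here $\mathbb V$ is centred, independent of $W$, and determined by its joint cumulants $c_p$. It is Gaussian if and only if $|v_n(f)|_\infty\to0$ for each $f$.

(b) If $\gamma\ge0$, the finite-dimensional laws converge if and only if (F0) holds. The limiting joint cumulants are $(p-1)!$ times the limits in (F0).
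\end{corollary}

On a countable subset of $\cF$, every subsequence has a further subsequence satisfying (F1) and (F2). So \eqref{limit} describes all possible limits.

\begin{proof}
For $p\ge2$, the joint cumulant of $\langle y_1,\eta\rangle,\dots,\langle y_p,\eta\rangle$ is $(p-1)!\sum_jy_{1,j}\cdots y_{p,j}$. For $y$ in a bounded subset of $\ell_2$, the moment generating functions of $\langle y,\eta\rangle$ are uniformly bounded near $0$. For such variables, joint convergence in law is therefore equivalent to convergence of the joint cumulants. By Theorem~\ref{approx} and \eqref{lin}, $\TT_n(f)-\langle w_n(f),\bW\rangle\to0$ in $L^2$. This proves (b).

For (a), we drop $f$ from the notation. Lemma~\ref{model}(a) gives, for every $J\ge1$,
\[
\|\langle v_n,\bW-B\eta\rangle\|_2\le C|P_Jv_n|_2+CJ^{-1/2}.
\]
Thus $\TT_n=\langle w,\bW\rangle+\langle B^*v_n,\eta\rangle+o_\PP(1)$. The sequence $H^*v_n$ tends to $0$ coordinatewise, and $|(H^*v_n)_i|\le2i^{-1/2}$. So $|B^*v_n-v_n|_\infty\to0$. In a sum of products of $p\ge3$ factors we may then replace $B^*v_n$ by $v_n$, one factor at a time, because the other factors are bounded in $\ell_2$. Hence the joint cumulants of the second term tend to $c_p$.

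Since $P_JB^*v_n\to0$, the second term is asymptotically independent of $(E_1,\dots,E_J)$ for every $J$. By \eqref{gam} below, the first term is a function of $(E_j)$, so it is an $L^2$ limit of functions of finitely many $E_j$. This gives the independence. The last assertion of (a) follows from $|v_n|_\infty^p\le\sum_j|v_{n,j}|^p\le4|v_n|_\infty^{p-2}$, the lower bound being used with $p=4$.
\end{proof}

The next theorem shows that (VM) is the right assumption on $F$.

\begin{theorem}\label{normal}
The following statements are equivalent.

(i) Condition (VM) holds.

(ii) Let $k$ be any intermediate sequence, and let $f:\mathbb N^*\to\R_+$ be any nonzero function, not depending on $n$, with $|w_n(f)|_\infty\to0$. Then there are constants $b_n$ such that, for all real $t$,
\[
\E\exp\Big(it\,\frac{T_n(f)-b_n}{\sigma_n(f)}\Big)-\exp\Big(-\frac{t^2}2|B^*w_n(f)|_2^2\Big)\to0 .
\]
\end{theorem}

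For $\gamma\ge0$, the conclusion of (ii) is simply convergence to $\mathcal N(0,1)$. For $\gamma>0$, the condition $q\to\gamma$ suffices for Hill's estimator \cite{dHR,BT}, but by Theorem~\ref{normal} it does not suffice for general weights. An example is $q(t)=\gamma+t^{-1}\sin(t^2)$ for large $t$.

\begin{proof}
Assume (i) and take $b_n=\E T_n(f)$. Along any subsequence where $|B^*w_n(f)|_2$ converges, Corollary~\ref{fidi}(a) applies with $w(f)=0$ and a Gaussian $\mathbb V$. This gives (ii). The converse is proved in the Appendix.
\end{proof}

\section{The functional law}\label{sec4}

We recall two facts from \cite[Theorems 1.5.4 and 1.5.6]{vdVW}. First, a sequence converges weakly in $\ell^\infty(\cF)$ to a tight limit if and only if it is asymptotically tight and its finite-dimensional laws converge. Second, a sequence with tight marginals is asymptotically tight if and only if, for all $\varepsilon,\delta>0$, some finite partition $(\cF_i)$ satisfies
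\begin{equation}\label{tight}
\limsup_n\PP\Big(\max_i\sup_{f,g\in\cF_i}|\TT_n(f)-\TT_n(g)|>\varepsilon\Big)<\delta .
\end{equation}
No measurability question arises, since these suprema are seminorms of $Z_n$.

\begin{theorem}\label{main}
Assume (VM). Let $k$ be any intermediate sequence and $\cF$ any class of weights.

(a) If (T) holds, then $\TT_n$ is asymptotically tight in $\ell^\infty(\cF)$. If (F1) and (F2) also hold, it converges weakly to a tight version of \eqref{limit}.

(b) If $\gamma\ne-1/2$, then (T) is also necessary for asymptotic tightness.

(c) If $\gamma\ge0$, then $\TT_n$ converges weakly in $\ell^\infty(\cF)$ to a tight limit if and only if (T) and (F0) hold.
\end{theorem}

\begin{proof}
By Theorem~\ref{approx} and Lemma~\ref{model}, there is $n_0$ such that, for all $n\ge n_0$ and all seminorms $N$ on $\R^k$,
\begin{align}
\|N(Z_n)\|_2&\le C_0\,\E N(\cE),\label{up}\\
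\E N(Z_n)&\ge c_0\,\E N(\cE)\qquad\text{if }\gamma\ne-1/2.\label{low}
\end{align}
The positive constants $c_0,C_0$ depend only on $\kappa$. In particular the marginals are tight.

(a) Let $\cF_1,\dots,\cF_r$ be given by (T) at level $\varepsilon$. Take a second partition given by (T) at level $\varepsilon/\sqrt r$. Put
\[
N_i(x)=\sup|\langle w_n(f)-w_n(g),x\rangle|,
\]
where the supremum is over the pairs $f,g\in\cF_i$ that lie in a common cell of the second partition. For large $n$, \eqref{tal} gives $\E N_i(\cE)\le C\varepsilon$. Since $\Delta_2\le\cC$, we also have $N_i(x)\le\varepsilon|x|_2/\sqrt r$. By Lemma~\ref{basic}(b), $\Var N_i(\cE)\le4\varepsilon^2/r$. Hence
\[
\E\max_iN_i(\cE)\le\max_i\E N_i(\cE)+\Big(\sum_i\Var N_i(\cE)\Big)^{1/2}\le(C+2)\varepsilon .
\]
Now $\max_iN_i(Z_n)$ is the largest oscillation of $\TT_n$ over a cell of the common refinement. As $\varepsilon$ is arbitrary, \eqref{up} and Markov's inequality give \eqref{tight}. Corollary~\ref{fidi}(a) identifies the limit.

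(b) By \eqref{up}, \eqref{low} and the Paley--Zygmund inequality, every nonzero seminorm on $\R^k$ satisfies
\[
\PP\big(N(Z_n)\ge\tfrac12c_0\E N(\cE)\big)\ge\delta_0:=c_0^2/(4C_0^2),\qquad n\ge n_0 .
\]
Take a partition satisfying \eqref{tight} with $\delta=\delta_0$, and apply this bound to the oscillation over each cell. For large $n$ we obtain
\[
\E\sup_{f,g\in\cF_i}|\langle w_n(f)-w_n(g),\cE\rangle|\le2\varepsilon/c_0 .
\]
By \eqref{tal}, this is (T).

(c) Combine (a), (b) and Corollary~\ref{fidi}(b).
\end{proof}

\begin{remark}
Let $\gamma>0$ and $a_n(f)=\sum_{j\le k}f(j)/j$. One may wish to centre at $\gamma a_n(f)$. For the modified $Q$ in the proof of Theorem~\ref{approx}, integration in $E_j$ gives $j\E D_j=\E q(\xi_j)$. For $\lambda>1$ we have $\PP(U_{k,n}>\lambda k/n)\le e^{-ck}$, and $|w_n(f)|_1\le\sqrt k$. Therefore, uniformly in $f$,
\[
\frac{|\E T_n(f)-\gamma a_n(f)|}{\sigma_n(f)}\le|w_n(f)|_1\sup_{t\ge\log(n/(\lambda k))}\Big|\frac{q(t)}\gamma-1\Big|+o(1).
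\]
So a remainder of order $o(k^{-1/2})$ allows this centring for every class.
\end{remark}

We now return to the setting of \cite{LD}, where $F$ need not be smooth but $k$ is restricted. For $\gamma>0$ and $\gamma=0$ respectively, that paper uses the representations
\begin{gather*}
h(u)=d+\log(1+p(u))-\gamma\log u+\int_u^1\frac{b(t)}tdt,\\
h(u)=d-s_0(u)+\int_u^1\frac{s_0(t)}tdt,\qquad s_0(u)=c(1+p(u))\exp\int_u^1\frac{b(t)}tdt,
\end{gather*}
where $p$ and $b$ tend to $0$ at $0$. Fix $\lambda>1$, and let $g_1,g_2$ be the suprema of $|p|,|b|$ on $(0,\lambda k/n]$. If $\gamma>0$, put $s_n=\gamma$ and $d_n=\max(g_1,g_2)$. If $\gamma=0$, put $s_n=s_0(k/n)$ and $d_n=\max(g_1,g_2\log k)$. Let $\sigma_n^0$ and $w_n^0$ be defined as $\sigma_n$ and $w_n$, with $s\equiv1$. The conditions (CU1)--(CU3) of \cite{LD} amount to
\begin{equation}
d_n\sup_{f\in\cF}\frac1{\sigma^0_n(f)}\sum_{j\le k}|f(j)|\to0.\tag{CU}
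\end{equation}

\begin{corollary}\label{old}
Let $\gamma\ge0$ and assume (CU) in place of (VM). Then
\[
\frac{T_n(f)-s_na_n(f)}{s_n\sigma_n^0(f)},\qquad f\in\cF,
\]
converges weakly in $\ell^\infty(\cF)$ to a tight limit if and only if $w_n^0$ satisfies (T) and (F0).
\end{corollary}

\begin{proof}
We first reduce to exponential variables, as in \cite{LD}. Condition (CU) implies $d_n\to0$. We have $\PP(U_{k+1,n}\le\lambda k/n)\to1$ and $\sup_jE_j/j<\infty$ a.s. Moreover $|\log(nu/k)|=O_\PP(\log k)$ uniformly on $[U_{1,n},U_{k+1,n}]$. When $\gamma=0$, it follows that $s_0(u)/s_n=1+O_\PP(d_n)$ uniformly on that interval. In both cases the representation of $h$ gives
\[
\max_{j\le k}|D_j/s_n-E_j/j|=O_\PP(d_n).
\]
By (CU), the process equals $\langle w_n^0(f),\eta\rangle+o_\PP(1)$ uniformly in $f$. The leading term is $\TT_n$ for the Pareto law $Q(t)=t$, to which Theorem~\ref{main}(c) applies.
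\end{proof}

\section{Particular classes}\label{sec5}

We assume (VM) in this section. The main example in \cite{LD} is $f_\tau(j)=j^\tau$, with $\gamma\ge0$ and $\tau$ in a compact subinterval of either $(0,1/2)$ or $(1/2,\infty)$. For general $\gamma$ the critical exponent is $\tau_c=1/2-\kappa$. We write $\alpha=\tau-\tau_c$ and $\alpha'=\tau'-\tau_c$, and $\zeta$ is Riemann's function.

\begin{corollary}
Let $\cF=\{f_\tau:\tau\in S\}$, where $S$ is a bounded subset of $\R\setminus\{\tau_c\}$.

(1) If $\tau_c\notin\overline S$, then $\TT_n$ converges weakly in $\ell^\infty(\cF)$. For $\tau<\tau_c$ the limit is
\[
\zeta(1-2\alpha)^{-1/2}\sum_{j\ge1}j^{\alpha-1/2}\,\bW_j .
\]
For $\tau>\tau_c$ it is a centred Gaussian process, independent of $W$, with covariance
\[
\frac{2\sqrt{\alpha\alpha'}}{(\tau+\kappa)(\tau'+\kappa)}\Big(\frac{\tau\tau'}{\alpha+\alpha'}+\kappa^2\Big).
\]

(2) If $\tau_c\in\overline S$ and $\gamma\ne-1/2$, then $\TT_n$ is not asymptotically tight.
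\end{corollary}

\begin{proof}
(1) Suppose $0<a\le|\alpha|\le b$ on $S$. The function $L(u)=u^{-\kappa}s(u)$ is slowly varying. We have $w_n(f_\tau)=y/|y|_2$, where for $j\le k$
\[
y_j=j^{\alpha-1/2}\frac{L(j/n)}{L(1/n)}\quad(\alpha<0),\qquad
y_j=\frac1{\sqrt k}\Big(\frac jk\Big)^{\alpha-1/2}\frac{L(j/n)}{L(k/n)}\quad(\alpha>0).
\]
For large $n$, Potter's bounds give $L(j/n)/L(i/n)\le2\max(i/j,j/i)^{a/2}$ for all $i,j\le k$. Hence $|y|_2\ge c$ and $|\partial_\alpha y|_2\le C$. So $\alpha\mapsto w_n(f_\tau)$ is Lipschitz into $\ell_2$ on $[-b,-a]$ and on $[a,b]$, uniformly in $n$. Cutting an interval of length $\varepsilon$ into $2^{2^m}$ equal parts shows that its image has $\cC\le C\varepsilon$. This proves (T).

For $\alpha<0$, dominated convergence gives $y\to(j^{\alpha-1/2})_j$ in $\ell_2$, so $|v_n(f_\tau)|_2\to0$. For $\alpha>0$, the step functions $x\mapsto\sqrt k\,w_{n,\lceil kx\rceil}(f_\tau)$ converge in $L^2(0,\infty)$ to $\varphi_\alpha(x)=\sqrt{2\alpha}\,x^{\alpha-1/2}\mathbf 1_{(0,1)}(x)$. Thus $|w_n(f_\tau)|_\infty\to0$. By Riemann sums and the boundedness of $H$ and $\cH$,
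\[
c_2(f_\tau,f_{\tau'})=\langle(\Id-\kappa\cH)\varphi_\alpha,(\Id-\kappa\cH)\varphi_{\alpha'}\rangle .
\]
The function $(\Id-\kappa\cH)\varphi_\alpha$ equals $\tau\varphi_\alpha/(\tau+\kappa)$ on $(0,1)$ and $-\kappa\sqrt{2\alpha}/((\tau+\kappa)x)$ on $(1,\infty)$. This gives the covariance, and Theorem~\ref{main}(a) applies.

(2) For $\alpha,\alpha'$ both positive or both negative, $\langle w_n(f_\tau),w_n(f_{\tau'})\rangle$ tends respectively to
\[
\frac{2\sqrt{\alpha\alpha'}}{\alpha+\alpha'}\qquad\text{or}\qquad\frac{\zeta(1-\alpha-\alpha')}{\sqrt{\zeta(1-2\alpha)\zeta(1-2\alpha')}} .
\]
Both expressions vanish as $\alpha'\to0$. In any finite partition of $S$, some cell accumulates at $\tau_c$ from one side. The $\ell_2$ diameter of its image has upper limit at least $\sqrt2$, so (T) fails.
\end{proof}

\begin{example}[An infinite entropy integral]
Let $\gamma>0$ and $\theta_j=j^{-1/2}/\log j$ for $j\ge2$. Take the weights $f(j)=jx_j$, where $x$ ranges over the compact subset of $\ell_2$
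\[
S=\Big\{x:\ x_1=1,\ x_j\ge0,\ \sum_{j\ge2}x_j^2/\theta_j^2\le1\Big\}.
\]
This set contains an orthant of a $d$-dimensional ball of radius $\theta_{d+1}$. By comparing volumes, at least $2^d$ balls of radius $\theta_{d+1}/4$ are needed to cover it. Since $\sum_d\sqrt d\,(\theta_{d+1}-\theta_{d+2})=\infty$, the entropy integral of $S$ diverges.

Nevertheless $\TT_n$ converges in $\ell^\infty(\cF)$. Indeed $w_n(f)=P_kx/|P_kx|_2$ converges in $\ell_2$ and is $2$-Lipschitz in $x$. On a subset of $S$ of diameter at most $1/J$, the oscillation of $\langle w_n(f),\cE\rangle$ is at most
\[
2J^{-1}|P_J\cE|_2+2\Big(\sum_{j>J}\theta_j^2\cE_j^2\Big)^{1/2}.
\]
The mean of this bound tends to $0$ as $J\to\infty$. So (T) holds by \eqref{tal}.
\end{example}

\begin{example}[The exceptional index]
Let $h(u)=2(1-\sqrt u)$, so that $\gamma=-1/2$ and we may take $s(u)=\sqrt u$. Put $l=\lfloor\sqrt{\log_2k}\rfloor$. For $1\le m\le l$, let $f_m$ be the indicator of $[2^{(m-1)l},2^{ml})$, and let $f_m=f_1$ for $m>l$. The vectors $w_n(f_1),\dots,w_n(f_l)$ are orthonormal, so (T) fails.

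On the other hand, for $m\le l$,
\[
T_n(f_m)=2\Big(U_{2^{ml},n}^{1/2}-U_{2^{(m-1)l},n}^{1/2}\Big),\qquad\sigma_n^2(f_m)\ge\frac{l\log2}n .
\]
Since $\|\sqrt{nU_{j,n}}-\sqrt j\|_4\le j^{-1/2}\|nU_{j,n}-j\|_4\le C$, we get $\E\TT_n(f_m)^4\le Cl^{-2}$. Hence $\E\sup_m\TT_n(f_m)^4\le C/l\to0$. The value $\gamma=-1/2$ must therefore be excluded in Theorem~\ref{main}(b).
\end{example}

\section{Technical lemmas}\label{sec6}

Let $g$ be a standard Gaussian sequence independent of $E=(E_j)$, and let $\Sigma$ be the diagonal matrix with entries $\sqrt{2E_j}$. Both $\Sigma g$ and $E-E'$, where $E'$ is an independent copy of $E$, have the law of $\cE$.

\begin{lemma}\label{basic}
Let $N$ be a seminorm and $L_N=\sup_{|x|_2\le1}N(x)$.

(a) $L_N\le\E N(\cE)\le2\E N(\eta)$.

(b) $\Var N(\cE)\le4L_N^2$ and $\|N(\cE)\|_4\le C\,\E N(\cE)$. Moreover $\tn\eta\le C$ and $\tn g\le C$.

(c) $\tn Y\le(\E|Y|_2^2)^{1/2}$, and $\tn{(\theta_jY_j)_j}\le|\theta|_\infty\tn Y$ for deterministic $\theta$.

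(d) $\|N(Ag)\|_2\le\|A\|\,\|N(g)\|_2$ for every deterministic matrix $A$.
\end{lemma}

\begin{proof}
These facts are standard. Since $\E\sqrt{2E_j}=\sqrt{\pi/2}$, Jensen's inequality gives $\E N(\cE)\ge\sqrt{\pi/2}\,\E N(g)\ge L_N$. The representation $E-E'$ gives the rest of (a).

The law of $\cE$ satisfies the Poincar\'e inequality $\Var\Phi\le4\E|\nabla\Phi|_2^2$ \cite{BL}. Apply it to $N$ and to $N^2$, and use (a), to get the first two bounds in (b). The other two follow by Jensen's inequality from the two representations of $\cE$.

The first part of (c) follows from (a). The second follows from $\E N((\theta_j\cE_j)_j)\le|\theta|_\infty\E N(\cE)$, which holds by convexity and symmetry.

For (d), note that on finitely many coordinates $\|A\|g$ has the law of $Ag$ plus an independent centred Gaussian vector, and use Jensen's inequality.
\end{proof}

For a sequence $u$, put
\[
[u]^2=\sup_{m\ge0}\,2^{-m}\sum_{2^m\le j<2^{m+1}}u_j^2 .
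\]
We have $[\sqrt E]^2\le2\sup_j(E_1+\dots+E_j)/j$. This bound has the law of $2M$, so $[\sqrt E]$ has moments of all orders.

\begin{lemma}\label{matrix}
Let $\delta>0$ and suppose that $|A_{ji}|\le u_jv_i(ij)^{-1/2}\min(i/j,j/i)^\delta$. Then $\|A\|\le C_\delta[u][v]$. If $A$ is deterministic and $u\equiv v\equiv1$, then also $\tn{A\eta}\le C_\delta$.
\end{lemma}

\begin{proof}
Cut $A$ into dyadic blocks. The block $(m,l)$ has Hilbert--Schmidt norm at most $2^\delta2^{-\delta|m-l|}[u][v]$. Summing over the block diagonals proves the first claim. For the second, Jensen's inequality and Lemma~\ref{basic}(d), applied given $E$, yield
\[
\|N(A\eta)\|_2\le\|N(A\Sigma g)\|_2\le(\E\|A\Sigma\|^2)^{1/2}\|N(g)\|_2 .
\]
By the first claim, $\|A\Sigma\|\le C_\delta[\sqrt E]$. Lemma~\ref{basic}(b) finishes the proof.
\end{proof}

\begin{lemma}\label{MP}
Let $R:\R^n\to\R^k$ be $C^1$, with $R=R(E_1,\dots,E_n)$ square integrable. Put $A_{ji}=E_j^{-1/2}(\partial_iR_j)E_i^{1/2}$. Then
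\[
\tn{R-\E R}\le C(\E\|A\|^4)^{1/4}.
\]
\end{lemma}

\begin{proof}
We start with the rotation argument of Maurey and Pisier \cite{Pisier}. Let $z,z'$ be independent standard Gaussian vectors in $(\R^2)^n$. Realize $E_i=|z_i|_2^2/2$ and write $R=\Phi(z)$. Put $z_\theta=z\sin\theta+z'\cos\theta$. For each $\theta$, the pair $(z_\theta,\partial_\theta z_\theta)$ has the law of $(z,z')$. Integrating over $[0,\pi/2]$, we get
\[
\|N(R-\E R)\|_2\le\|N(\Phi(z)-\Phi(z'))\|_2\le\frac\pi2\|N(\Phi'(z)z')\|_2 .
\]
Given $z$, the vector $\Phi'(z)z'$ has the law of $(\partial R)\Sigma g=\Sigma Ag$. Apply Lemma~\ref{basic}(d), given $E$, to the seminorm $x\mapsto N(\Sigma x)$. This yields
\[
\E N(\Sigma Ag)^2\le\E\big(\|A\|^2N(\Sigma g)^2\big)\le(\E\|A\|^4)^{1/2}\|N(\cE)\|_4^2 .
\]
Now use Lemma~\ref{basic}(b).
\end{proof}

\begin{lemma}\label{model}
The following hold with constants depending only on $\kappa$.

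(a) $\tn{(\Id-P_J)(\bW-B\eta)}\le C(J+1)^{-1/2}$ for all $J\ge0$.

(b) $\tn{\bW}\le C$.

(c) If $\kappa\ne1/2$, then $\E N(\bW)\ge c\,\E N(\cE)$ for every seminorm $N$.
\end{lemma}

\begin{proof}
For $\kappa=0$ this is contained in Lemma~\ref{basic}. Let $\kappa>0$.

(a) Put $S_j=(H\eta)_j$. Letting $n\to\infty$ in $\log\Gamma_{j+1}=\log\Gamma_{n+1}-\sum_{j<i\le n}E_i/i$, we find constants $0\le c_j\le1/j$ such that
\begin{equation}\label{gam}
\Gamma_{j+1}=je^{c_j-S_j},\qquad W_j=e^{\kappa(c_j-S_j)}\int_0^{E_j}e^{-\kappa x/j}dx .
\end{equation}
The integral differs from $E_j$ by at most $\kappa E_j^2/j$. The exponential factor is at most $(2M)^\kappa$, and $\|S_j\|_p\le C_pj^{-1/2}$ by Rosenthal's inequality. Using $|e^y-1-y|\le y^2(1+e^y)$, we obtain $\|W_j-E_j(1-\kappa S_j)\|_2\le C/j$. After centring,
\[
\bW_j=(B\eta)_j-\kappa\eta_jS_j+\rho_j,\qquad\|\rho_j\|_2\le C/j .
\]
Lemma~\ref{basic}(c) gives the required bound for $(\rho_j)_{j>J}$.

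For the quadratic term we use decoupling \cite[Theorem 8.11]{FR}. If $x_{ji}$ are finitely many vectors with $x_{jj}=0$, $\Phi$ is convex, and $\eta'$ is an independent copy of $\eta$, then
\[
\E\Phi\Big(\sum\eta_j\eta_ix_{ji}\Big)\le\E\Phi\Big(4\sum\eta_j\eta_i'x_{ji}\Big).
\]
Take $\Phi=N^2$, pass to the limit in $L^2$, and apply Lemma~\ref{basic}(b),(c) given $\eta'$. Together with Doob's inequality, this gives
\[
\tn{(\eta_jS_j)_{j>J}}\le C\Big\|\sup_{j>J}|S_j|\Big\|_2\le C(J+1)^{-1/2}.
\]

(b) This follows from (a) with $J=0$ and from Lemma~\ref{matrix} applied to $H$.

(c) We first construct a right inverse of $B$. Let $\pi_j=\prod_{i\le j}(1+\kappa/i)\asymp j^\kappa$, with $\pi_0=1$. For finitely supported $y$, define $z=Ky$ by
\[
z_j=\frac1{\pi_j}\sum_{i>j}\frac{\pi_{i-1}y_i}i\quad(\kappa<\tfrac12),\qquad
z_j=-\frac1{\pi_j}\sum_{i\le j}\frac{\pi_{i-1}y_i}i\quad(\kappa>\tfrac12).
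\]
In both cases $z_j\to0$, and $x=y+\kappa z$ satisfies $z_{j-1}-z_j=x_j/j$. Hence $Hx=z$ and $Bx=y$. Moreover
\[
|K_{ji}|\le C(ij)^{-1/2}\min(i/j,j/i)^{|\kappa-1/2|}.
\]

Suppose that $N$ depends on the first $d$ coordinates, and take $y=P_d\eta$. By Lemma~\ref{matrix}, $\tn x\le C$. Apply this to the seminorm $N(BP_l\,\cdot)$, and use Lemma~\ref{basic}(a) and Jensen's inequality:
\[
\E N(BP_lx)\le C\,\E N(BP_l\eta)\le C\,\E N(B\eta).
\]
As $l\to\infty$, Fatou's lemma gives $\E N(\eta)\le C\,\E N(B\eta)$. Combining this with (a), we get, for every $J\ge1$,
\[
c\,\E N(\cE)\le\E N(B\eta)\le\E N(\bW)+CJ^{-1/2}\,\E N(\cE)+C\sum_{j\le J}N(e_j).
\]
Fix $J$ with $CJ^{-1/2}\le c/2$. It remains to prove that $N(e_j)\le C_j\E N(\bW)$.

Put $d_1=-e_1$ and $d_j=(j-1)^{1-\kappa}e_{j-1}-j^{1-\kappa}e_j$ for $j\ge2$. Resample $\Gamma_j$ conditionally on the other points, and call the result $\tilde\Gamma_j$. This produces a copy $\tilde W$ of $W$ with $W-\tilde W=\kappa^{-1}(\Gamma_j^\kappa-\tilde\Gamma_j^\kappa)d_j$. Since $\E|\Gamma_j^\kappa-\tilde\Gamma_j^\kappa|>0$, we get $N(d_j)\le C_j\E N(\bW)$. Finally, $e_j$ is a linear combination of $d_1,\dots,d_j$.
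\end{proof}

\section{Appendix: necessity of (VM)}

Assume statement (ii) of Theorem~\ref{normal}. We first compute the variance of $T_n$ when $k/n$ tends to a fixed $p>0$. We then show that (ii) forces this variance to be close to that of the model when $p$ is small. This in turn forces (VM).

Let $I=(1/8,1)$ and $0<p\le1/2$. In this section $\|\cdot\|$ is the norm of $L^2(0,\infty)$, and functions on $I$ are extended by zero. Let $\mu=-dh$ be the Stieltjes measure of $-h$, and put
\[
\mu_p(A)=\frac{\mu(pA)}{s(p)},\qquad\psi_p(x)=\frac{s(px)}{x\,s(p)},\qquad\rho_0(x)=x^{\kappa-1}.
\]
As $p\to0$, \eqref{doa} shows that $\mu_p\to\rho_0(x)dx$ vaguely on $(0,\infty)$. Also $\psi_p\to\rho_0$ uniformly on $I$. For $\phi\in C_c^\infty(I)$ and $x>0$, put $\Psi_p\phi(x)=\int_{[x,\infty)}\phi'\,d\mu_p$, and define two quadratic forms:
\[
V_p(\phi)=\|\Psi_p\phi\|^2-p\Big(\int_0^1\Psi_p\phi\Big)^2,\qquad V_p^0(\phi)=\|(\Id-\kappa\cH)(\psi_p\phi)\|^2 .
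\]
They satisfy
\begin{equation}\label{V}
(1-p)\|\Psi_p\phi\|^2\le V_p(\phi)\le\|\Psi_p\phi\|^2,\qquad V_p^0(\phi)\le C\|\psi_p\phi\|^2 .
\end{equation}

\subsection{A fixed sample fraction}

Fix $p$ and $\phi\ne0$. Take $k=\lfloor np\rfloor$ and $f(j)=\phi(j/(np))$. Write $\log X_i=h(U_i)$ with $U_i$ independent and uniform, and let $\mathbb U_n$ be their empirical distribution function. Almost surely,
\[
T_n(f)=\int\phi(\mathbb U_n(u)/p)\,\mu(du).
\]
When $\sup_u|\mathbb U_n(u)-u|\le p/16$, the integrand vanishes outside a fixed compact subset of $(0,1)$. Taylor's formula then gives
\[
T_n(f)=b+\frac{s(p)}{np}\sum_{i=1}^n\Psi_p\phi(U_i/p)+O_\PP(1/n)
\]
for a constant $b$. The summands are bounded and have variance $pV_p(\phi)$. By Riemann sums, $\sigma_n^2(f)\sim s(p)^2\|\psi_p\phi\|^2/(np)$. Therefore
\begin{equation}\label{central}
\frac{T_n(f)-b}{\sigma_n(f)}\rightsquigarrow\mathcal N\Big(0,\frac{V_p(\phi)}{\|\psi_p\phi\|^2}\Big),\qquad
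|B^*w_n(f)|_2^2\to\frac{V_p^0(\phi)}{\|\psi_p\phi\|^2},
\end{equation}
the second limit again by Riemann sums.

\subsection{A diagonal construction}

We claim that
\begin{equation}\label{forms}
\lim_{p\to0}\ \sup_{\phi\ne0}\frac{|V_p(\phi)-V_p^0(\phi)|}{\|\phi\|^2}=0 .
\end{equation}
It is enough to consider $\phi\ge0$. Indeed, any $\phi$ admits $\chi\in C_c^\infty(I)$ with $\chi\ge|\phi|$ and $\|\chi\|\le2\|\phi\|$, and any quadratic form $V$ satisfies $2V(\phi)=V(\chi+\phi)+V(\chi-\phi)-2V(\chi)$.

Suppose the claim fails. Then there are $\varepsilon>0$, $p_m\to0$ and $\phi_m\ge0$ for which the two ratios in \eqref{central}, denoted $\nu_m$ and $\nu_m^0$, differ by at least $\varepsilon$. By \eqref{V}, $\nu_m^0$ is bounded. So
\begin{equation}\label{gap}
\inf_m|e^{-\nu_m/2}-e^{-\nu_m^0/2}|>0 .
\end{equation}

We choose increasing integers $n_m$ and positive numbers $\lambda_m$ inductively. Put
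\[
k_m=\lfloor n_mp_m\rfloor,\qquad g_m(j)=\phi_m\Big(\frac j{n_mp_m}\Big),\qquad f_m=\sum_{l\le m}\lambda_lg_l,
\]
with $k_0=1$ and $f_0=0$. At stage $m$, all statistics are computed with $k=k_m$. Take $n_m$ so large that $k_m>8k_{m-1}$ and $|g_m|_\infty\le|g_m|_2/m$. By \eqref{central}, we may also require that, for $n=n_m$ and $f=g_m$,
\begin{equation}\label{stage}
\Big|\,\big|\E e^{iT_n(f)/\sigma_n(f)}\big|-e^{-\nu_m/2}\Big|<\frac1m,\qquad
\Big|\,|B^*w_n(f)|_2^2-\nu_m^0\Big|<\frac1m .
\end{equation}
The function $g_m$ is supported in $(k_m/8,k_m]$. On this range, $s(j/n)/j$ varies by a factor that is bounded uniformly in $m$ and $n\ge n_m$. Hence $|w_n(g_m)|_\infty\le C/m$ for all $n\ge n_m$.

By regular variation, $\sigma_n(f_{m-1})/\sigma_n(g_m)$ has a finite limit as $n\to\infty$, so it is bounded over $n\ge n_m$. Thus, as $\lambda_m\to\infty$, $w_n(f_m)\to w_n(g_m)$ in $\ell_2$, uniformly in $n\ge n_m$. We can therefore fix $\lambda_m$ so large that \eqref{stage} holds for $n=n_m$ and $f=f_m$, and that $|w_n(f_m)|_\infty\le(C+1)/m$ for all $n\ge n_m$.

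Now let $f=\sum_m\lambda_mg_m$, and let $k(n)=k_m$ for $n_m\le n<n_{m+1}$. This sequence is intermediate. Since $f=f_m$ on $[1,k_m]$, we have $|w_n(f)|_\infty\to0$. Take $t=1$ and absolute values in (ii). Along $(n_m)$, the result contradicts \eqref{gap} and \eqref{stage}. This proves \eqref{forms}.

\subsection{Smoothness of the quantile function}

On $(0,1/8)$, the function $\Psi_p\phi$ equals the constant $\int\phi'd\mu_p$. By \eqref{V} and \eqref{forms}, for small $p$,
\[
\Big|\int\phi'\,d\mu_p\Big|\le\sqrt8\,\|\Psi_p\phi\|\le C\|\phi\|,\qquad\phi\in C_c^\infty(I).
\]
So the distributional derivative of $\mu_p$ on $I$ is bounded in $L^2(I)$. The masses $\mu_p(I)$ are bounded as well. Hence $\mu_p$ has a density $\rho_p$ on $I$, and these densities are bounded in the Sobolev space $H^1(I)$. By vague convergence, $\rho_p\to\rho_0$ weakly in $H^1(I)$, and therefore uniformly.

We show that the convergence in $H^1(I)$ is strong. Choose $\phi_p\in C_c^\infty(I)$ with $\phi_p-(\rho_p'-\rho_0')\to0$ in $L^2(I)$. Then $\phi_p$ is bounded in $L^2$ and tends weakly to $0$. Integration by parts gives
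\[
\Psi_p\phi_p=-\phi_p\rho_p-b_p,\qquad b_p(x)=\int_x^\infty\phi_p\rho_p' .
\]
The functions $b_p$ vanish on $[1,\infty)$ and have uniformly bounded variation. By Helly's theorem they are relatively compact in $L^2$. Since $\phi_p\rho_p\to0$ weakly, it follows that $\langle\phi_p\rho_p,b_p\rangle\to0$. By \eqref{V},
\[
V_p(\phi_p)=\|\phi_p\rho_0\|^2+\|b_p\|^2+o(1).
\]
On the other hand, $\cH:L^2(I)\to L^2(0,\infty)$ is a Hilbert--Schmidt operator, so $\|\cH(\psi_p\phi_p)\|\to0$. Thus $V_p^0(\phi_p)=\|\phi_p\rho_0\|^2+o(1)$, and \eqref{forms} forces $\|b_p\|\to0$. But on $(0,1/8)$,
\[
b_p=\int_I\phi_p\rho_p'=\int_I(\rho_p'-\rho_0')^2+o(1).
\]
Hence $\rho_p\to\rho_0$ in $H^1(I)$.

Finally, let $p=e^{-t}$ with $t$ large. On $(t,t+\log8)$, the function $Q$ has the positive and absolutely continuous derivative given by $q(t-\log x)=s(p)\,x\rho_p(x)$, $x\in I$. Consequently
\[
\frac{q'}{q}(t-\log x)+\kappa=\kappa-1-\frac{x\rho_p'(x)}{\rho_p(x)}\longrightarrow0\quad\text{in }L^2(I).
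\]
Since $\log8>1$, this is (VM). The proof of Theorem~\ref{normal} is complete. \qed

\end{document}
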